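\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\sgn}{\operatorname{sgn}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Modes and medians of integer random walks with bounded steps:\\
the classification of recurrent ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_N$ be the sum of $N$ independent copies of an integer random variable $X$ with least value $0$, greatest value $d\ge1$ and span $1$. We determine all laws for which $S_N$ has more than one mode for infinitely many $N$. This happens if and only if the generating polynomial of $X$ is a linear combination of the polynomials $x^{aj}(1-p+px)^{d-bj}$, $0\le j\le d/b$, where $p=a/b\in(0,1)$ is in lowest terms and $b$ is prime to $d$. The median is non-unique for infinitely many $N$ if and only if $X$ is symmetric and $d$ is odd. Both results hold for arbitrary real probabilities. If the probabilities are algebraic, or the mean is rational, we also prove that finitely many terms of an asymptotic series give the modes and medians exactly for all large $N$, by a formula extending the binomial $\lfloor(N+1)p\rfloor$. The proofs combine the complete local expansion with Runge's method and the theorems of L\"uroth and Gelfond--Schneider. An example shows that in two dimensions ties can recur although the mean is irrational.
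\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a non-constant integer random variable with finite support, and let $S_N$ be the sum of $N$ independent copies of $X$. After an affine change of variable, $X$ has least value $0$, greatest value $d$ and span $1$. We write $P$ for its generating polynomial, $\mu$ for its mean and $\kappa_j$ for its cumulants. This paper determines when the most probable value of $S_N$ is eventually unique, and studies where exactly it lies.

For a coin the answers are classical. The mode is $\lfloor(N+1)p\rfloor$, and there is a second one precisely when $(N+1)p$ is an integer. Elezovi\'c \cite{elezovic-mult} treats the multinomial law from this point of view. He observes that ties are abundant for rational probabilities, and that the first coefficient of the local expansion selects the set of modes exactly, even at a tie. Other classical laws are considered in \cite{elezovic-katz}. In all these cases the ratio of neighbouring probabilities has a closed form. For a general $X$ there is only an asymptotic expansion, whereas a tie is an exact equation between two coefficients of $P^N$.

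\paragraph{Ties.} We show (Theorem~\ref{thm:modes}) that $S_N$ has tied modes for infinitely many $N$ if and only if
\[
 P(x)=\sum_{0\le j\le d/b}r_j\,x^{aj}(1-p+px)^{d-bj},\qquad p=\frac ab\in(0,1),\quad \gcd(a,b)=\gcd(b,d)=1,
\]
with real $r_j$. Thus \emph{recurrent ties always come from the binomial tie}: the law is a signed mixture of shifted binomial laws with one rational parameter and one mean. The case $p=\frac12$ consists of the symmetric laws with $d$ odd. Every other finitely supported law has a unique mode from some $N$ on. For medians, symmetry with $d$ odd is the only source of recurrent ties (Theorem~\ref{thm:medians}). No arithmetic condition is imposed on the probabilities.

We know of no earlier result of this kind for a general law. Odlyzko and Richmond \cite{or1985} proved that $S_N$ is eventually unimodal when $1$ and $d-1$ lie in the support, which leaves ties undecided. Nowakowski \cite{nowakowski} proved that the binomial median is unique for rational $p\ne\frac12$. The uniqueness of the largest entry has also been studied for particular triangular arrays. Erd\H os \cite{erdos} settled it for the Stirling numbers of the first kind. For those of the second kind, Canfield and Pomerance \cite{cp2002} showed that exceptions are sparse by counting integer points near a curve.

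\paragraph{The floor formula.} The local expansion produces a formal threshold
\[
 \mu N+\beta_0+\frac{\beta_1}N+\frac{\beta_2}{N^2}+\cdots,\qquad \beta_0=\frac12-\frac{\kappa_3}{2\kappa_2},
\]
at which the probabilities stop increasing. Expansions of the mode and median in cumulants go back, for continuous laws, to Haldane \cite{haldane}; see also Hall \cite{hall}. Rounding such an expansion need not give the mode. For the Ewens distribution, for example, the rounding rule of \cite{kms} holds for most indices but not for all large ones. We prove (Theorem~\ref{thm:floor}) that if the probabilities of $X$ are algebraic, or if $\mu$ is rational, then \emph{one fixed truncation gives all the modes for every large $N$}, and likewise for medians. For $d\ge2$ the statement about modes is false without some such hypothesis (Proposition~\ref{prop:baire}).

\paragraph{The method.} For a rational mean, infinitely many ties force the series $\beta_0+\beta_1/N+\cdots$ to be constant. This is a functional equation, which we solve in \S\ref{sec:rational}. The main difficulty is an irrational mean, where ties might occur along a lacunary sequence, like the solutions of a Pell equation. Ties at an irrational mean do recur in closely related settings: after one extra summand is added (Remark~\ref{rem:singmaster}), and in two dimensions (Proposition~\ref{prop:plane}). We exclude them in \S\ref{sec:irrational} in three steps. A specialisation makes the probabilities algebraic. Analytic continuation to a second saddle point, together with the Gelfond--Schneider theorem, shows that the series then diverges unless $X$ is binomial. Finally, an auxiliary polynomial shows that a divergent series with coefficients in a number field cannot come too close to the integers.

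\section{Setup}\label{sec:setup}

Throughout, $w_j=\Pr\{X=j\}$ and $P(x)=\sum_{j=0}^dw_jx^j$. The law is \emph{normalised}: $d\ge1$, $w_0w_d>0$ and $\gcd\{j:w_j>0\}=1$. Put $\K=\Q(w_0,\dots,w_d)$ and
\[
 \Phi(\theta)=\log P(e^\theta)-\mu\theta=\sum_{j\ge2}\frac{\kappa_j\theta^j}{j!},\qquad
 \Psi(x)=\frac{xP'(x)}{P(x)}-\mu ,
\]
so that $\Phi'(\theta)=\Psi(e^\theta)$. A \emph{mode} of $S_N$ is an integer of greatest probability. A \emph{median} is an integer $m$ with $\Pr\{S_N\ge m\}\ge\frac12$ and $\Pr\{S_N\le m\}\ge\frac12$. A \emph{tie} means that there is more than one. We treat the two cases together by setting
\[
\begin{array}{llll}
 \text{modes:}& D(N,m)=\Pr\{S_N=m\}-\Pr\{S_N=m-1\},& A(\theta)=1-e^{\theta},&\nu=1;\\[3pt]
 \text{medians:}& D(N,m)=\Pr\{S_N\ge m\}-\tfrac12,& A(\theta)=(1-e^{-\theta})^{-1},&\nu=0.
\end{array}
\]
With $t=m-N\mu$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
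 D(N,m)=\frac1{2\pi i}\int_{-i\pi}^{i\pi}e^{N\Phi(\theta)-t\theta}A(\theta)\,d\theta ,
\end{equation}
where the exponential stands for $P(e^\theta)^Ne^{-m\theta}$. For medians the integral is the average over two contours, indented to the right and to the left of $0$. Indeed the first gives $\Pr\{S_N\ge m\}$, and the residue at $0$ is $1$.

Define the local change of variable $\theta(s)=s-\frac{\kappa_3}{6\kappa_2}s^2+\cdots\in\K[[s]]$ by $\Phi(\theta(s))=\kappa_2s^2/2$, and write
\begin{equation}\label{eq:alpha}
 e^{-t\theta(s)}A(\theta(s))\,\theta'(s)=\sum_{j\ge-1}\alpha_j(t)s^j,\qquad
 E(t,y)=\sum_{j\ge0}(2j-1)!!\,\alpha_{2j}(t)\Bigl(-\frac y{\kappa_2}\Bigr)^j .
\end{equation}
Here $\alpha_j\in\K[t]$, $(-1)!!=1$, and $E$ is a formal series in $y$. For modes $\alpha_0=0$ and $\alpha_2=t-\beta_0$, and for medians $\alpha_0=\beta_0-t$, where
\begin{equation}\label{eq:beta0}
 \beta_0=\frac12-\frac{\kappa_3}{2\kappa_2}\quad\text{(modes)},\qquad
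 \beta_0=\frac12-\frac{\kappa_3}{6\kappa_2}\quad\text{(medians)}.
\end{equation}
In both cases $E(t,y)=(y/\kappa_2)^\nu\bigl(\beta_0-t+O(y)\bigr)$. Hence there is a unique formal series $\beta(y)=\sum_{k\ge0}\beta_ky^k\in\K[[y]]$ with
\begin{equation}\label{eq:root}
 E(\beta(y),y)=0 .
\end{equation}
We call it the \emph{threshold series}, and we put
\[
 f_K(N)=\mu N+\beta_0+\frac{\beta_1}N+\dots+\frac{\beta_K}{N^K}.
\]

\begin{lemma}[Local expansion]\label{lem:expansion}
Fix $K\ge0$ and $B>0$. Uniformly for integers $m$ with $|m-N\mu|\le B$,
\begin{equation}\label{eq:expansion}
 \sqrt{2\pi}\,(N\kappa_2)^{\nu+1/2}D(N,m)=\bigl(f_K(N)-m\bigr)\bigl(1+O(N^{-1})\bigr)+O(N^{-K-1}).
\end{equation}
The estimate is also uniform on compact sets of laws with a given support.
\end{lemma}

\begin{proof}
Since the span is $1$, the part of \eqref{eq:fourier} outside a small neighbourhood of $0$ is exponentially small. Inside it, pass to the variable $s$ and move the contour to a symmetric segment of the imaginary axis, again with exponentially small error. The odd powers of $s$ in \eqref{eq:alpha}, including $s^{-1}$, contribute nothing. Laplace's method shows that $\sqrt{2\pi N\kappa_2}\,D(N,m)$ has the asymptotic expansion $E(t,1/N)$, with the stated uniformity.

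Let $E_K(t,y)$ be the truncation of $(\kappa_2/y)^\nu E(t,y)$ after $y^K$. The left side of \eqref{eq:expansion} is $E_K(t,1/N)+O(N^{-K-1})$. By \eqref{eq:root}, $E_K$ is $O(y^{K+1})$ at $t=\beta_0+\dots+\beta_Ky^K$. Moreover $\partial_tE_K=-1+O(y)$ for bounded $t$. The mean value theorem gives \eqref{eq:expansion}.
\end{proof}

\begin{lemma}[Reduction to signs]\label{lem:signs}
For every sufficiently large fixed $B$ and all large $N$, the modes (respectively medians) of $S_N$ are exactly the integers $m$ with
\[
 |m-N\mu|\le B,\qquad D(N,m)\ge0\ge D(N,m+1).
\]
There is a tie if and only if $D(N,m)=0$ for some $m$ with $|m-N\mu|\le B$.
\end{lemma}

\begin{proof}
The medians are at bounded distance from $N\mu$ by the Berry--Esseen theorem. For modes we use the local Edgeworth expansion \cite[Ch.~VII, Theorem~13]{petrov}. With $z=t/\sqrt{N\kappa_2}$, it states that uniformly in $m$
\[
 \sqrt{2\pi N\kappa_2}\,\Pr\{S_N=m\}=e^{-z^2/2}\Bigl(1+\frac{\kappa_3(z^3-3z)}{6\kappa_2^{3/2}\sqrt N}\Bigr)+O(N^{-1}).
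\]
The right side is $1+O(N^{-1})$ at the integer nearest to $N\mu$. At a mode we therefore have $z\to0$ and then $z^2=O(|z|N^{-1/2}+N^{-1})$, so $t=O(1)$.

By \eqref{eq:expansion} with $K=0$, in any bounded window $D(N,m)$ is positive for $m<f_0(N)-\frac14$ and negative for $m>f_0(N)+\frac14$. At most one integer lies in between. Both assertions follow.
\end{proof}

\section{Exact criteria for modes and medians}\label{sec:results}

The three theorems below are proved in \S\ref{sec:proofs}.

\begin{theorem}[Recurrent ties of the mode]\label{thm:modes}
For a normalised law the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $S_N$ has more than one mode for infinitely many $N$.
\item[\textup{(b)}] There are a fraction $p=a/b\in(0,1)$ in lowest terms, with $\gcd(b,d)=1$, and real numbers $r_j$ such that, with $q=1-p$,
\begin{equation}\label{eq:type}
 P(x)=\sum_{0\le j\le d/b}r_j\,x^{aj}(q+px)^{d-bj}.
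\end{equation}
\end{enumerate}
In this case $\mu=dp$, and for all large $N$ the modes of $S_N$ are those of $\Bin(dN,p)$. In particular, for large $N$ a tie occurs exactly when $b$ divides $dN+1$.
\end{theorem}

So the set of tie times is, up to finitely many elements, either empty or a single residue class.

\begin{corollary}[Ties are common only for the binomial]\label{cor:rare}
Suppose that the normalised law of $X$ is not binomial. Unless $\mu$ is a rational number whose reduced denominator lies between $2$ and $d-1$, the mode of $S_N$ is unique for all large $N$. Among the laws proportional to $w_j\xi^j$, $\xi>0$, only finitely many have tied modes infinitely often.
\end{corollary}

\begin{proof}
In \textup{(b)} the reduced denominator of $\mu$ is $b\ge2$. A term with $j\ge1$ requires $b\le d$, and $b\ne d$ by coprimality. The laws $w_j\xi^j$ are again not binomial, and their mean is a strictly increasing function of $\xi$ with values in $(0,d)$.
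\end{proof}

\begin{remark}[An asymmetric example]
The law $(16,16,16,8,1)/57$ on $\{0,\dots,4\}$ is neither symmetric nor binomial. It satisfies $57P(x)=(2+x)^4-8x(2+x)$, which is \eqref{eq:type} with $p=\frac13$. It therefore has two modes for every large $N\equiv2\pmod3$.
\end{remark}

\begin{theorem}[Recurrent ties of the median]\label{thm:medians}
For a normalised law, $S_N$ has more than one median for infinitely many $N$ if and only if $d$ is odd and $w_j=w_{d-j}$ for all $j$.
\end{theorem}

\begin{theorem}[The floor formula]\label{thm:floor}
Suppose that the probabilities of a normalised law are algebraic, or that its mean is rational. Then there is a $K$ such that, for all large $N$, the set of modes of $S_N$ is
\[
 \Z\cap\bigl[f_K(N)-1,\ f_K(N)\bigr].
\]
Thus $\lfloor f_K(N)\rfloor$ is a mode, and it is the only one unless $f_K(N)\in\Z$. The same holds for medians, with their threshold series.
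\end{theorem}

By Lemma~\ref{lem:signs}, Theorem~\ref{thm:floor} follows once we find a $K$ with the following \emph{sign rule}: for every $B$ and all large $N$,
\begin{equation}\label{eq:signrule}
 \sgn D(N,m)=\sgn\bigl(f_K(N)-m\bigr)\qquad\text{whenever }|m-N\mu|\le B .
\end{equation}

\begin{remark}[Provenance of the tools]
Applying L\"uroth's theorem to a local involution is a device from the centre problem for Li\'enard equations \cite{christopher}. Similar composition conditions arise in the polynomial moment problem \cite{pm2009}. The principle that other saddle points govern the divergence of a saddle-point series is well known; see Berry and Howls \cite{bh1991}. The auxiliary polynomial of Lemma~\ref{lem:runge} follows Runge's method \cite{runge}. What has to be added is a divergence proof for the implicitly defined series $\beta$, in which the contributions of different saddle points could cancel. Transcendence is used to exclude that cancellation.
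\end{remark}

\section{Rational means}\label{sec:rational}

In this section $Q$ is a positive integer with $Q\mu\in\Z$, and the probabilities are arbitrary real numbers. The Laurent polynomial
\[
 L(x)=P(x)^Qx^{-Q\mu}
\]
satisfies $L(e^\theta)=e^{Q\Phi(\theta)}$. Since $0<\mu<d$, its poles are exactly $0$ and $\infty$.

Put $x_\pm=e^{\theta(\pm s)}$. Call a rational function $V$ \emph{invariant} if $V(x_+)=V(x_-)$ for small $s$. The invariant functions form a subfield of $\C(x)$ which contains $\C$ and $L$ but not $x$. By L\"uroth's theorem this field is $\C(U)$ for a rational function $U$ of degree at least $2$.

\subsection{Constant threshold series}

If $\beta(y)$ is a constant $c$, then \eqref{eq:root} says that all $\alpha_{2j}(c)$ vanish. In other words,
\begin{equation}\label{eq:odd}
 e^{-c\theta(s)}A(\theta(s))\,\theta'(s)\quad\text{is an odd function of }s .
\end{equation}

\begin{proposition}[Modes]\label{prop:constmode}
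Suppose that $\mu$ is rational and that the threshold series for modes is a rational constant $c=a/b$, in lowest terms with $b>0$. Then $0<c<1$, and $P$ has the form \eqref{eq:type} with $p=c$.
\end{proposition}

\begin{proof}
By \eqref{eq:odd}, any primitive of $e^{-c\theta}(1-e^\theta)$ takes equal values at $\theta(s)$ and $\theta(-s)$.

If $c=0$ or $c=1$, the primitive is $\theta-e^\theta$ or $-\theta-e^{-\theta}$. Then $\log(x_+/x_-)$ is a rational function of $x_+$ and $x_-$. But $x_-$ is an algebraic function of $x_+$, because $L(x_+)=L(x_-)$, and $x_+/x_-$ is not constant. A non-constant algebraic function has no algebraic logarithm, since its logarithmic differential has non-zero residues. Hence $c\ne0,1$.

The primitive is now a multiple of $x^{-c}(1-c+cx)$, so
\[
 W(x)=x^{-a}(1-c+cx)^b
\]
is invariant. Write $W=T\circ U$. We claim that $T$ has degree $1$. The zeros and poles of $W$ are $0$, $\infty$ and $x_0=(c-1)/c$, and
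\[
 \frac{W'(x)}{W(x)}=\frac{a(1-c)(x-1)}{x(1-c+cx)} .
\]
So the only other critical point of $W$ is $x=1$, where the local degree is $2$.

Suppose that $T$ had a critical point $u_0$ with $T(u_0)\ne0,\infty$. Every point of $U^{-1}(u_0)$ would be critical for $W$, so this fibre would be $\{1\}$. The local degree of $W$ at $1$ would then be at least $2\deg U\ge4$, which is false. Thus $T$ is branched at most over $0$ and $\infty$, and by the Riemann--Hurwitz formula it is the $e$-th power of a M\"obius function. Then $W$ is an $e$-th power, so $e$ divides $a$ and $b$. Hence $e=1$, as claimed.

It follows that $L=R(W)$ for a rational function $R$. If $c<0$ then $W(x_0)=W(0)=0$, and if $c>1$ then $W(x_0)=W(\infty)=0$. In either case $L$ would have a pole at $x_0$. Hence $0<c<1$. The poles of $W$ are then $0$ and $\infty$, so $R$ is a polynomial.

Put $p=c$ and $q=1-c$. Let $\omega_1,\dots,\omega_n$ be the distinct non-zero roots of $R$. None of them is $1$, because $R(1)=L(1)=1$. Therefore the equation $W=\omega_i$, that is $(q+px)^b-\omega_ix^a=0$, has $b$ simple roots. These have the same multiplicity as zeros of $L$, and hence as zeros of $P$. The only other possible zero of $P$ is $x_0$. Consequently
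\[
 P(x)=C\,(q+px)^{e_0}\prod_{i=1}^n\bigl((q+px)^b-\omega_ix^a\bigr)^{e_i},\qquad d=e_0+b\sum_{i=1}^ne_i ,
\]
with integers $e_i\ge0$. Multiplying out gives \eqref{eq:type}. The $r_j$ are real because the polynomials $x^{aj}(q+px)^{d-bj}$ are real and linearly independent.
\end{proof}

\begin{lemma}[The binomial tie persists]\label{lem:persist}
If $P$ has the form \eqref{eq:type} with $p=a/b\in(0,1)$, then $\mu=dp$. Moreover $\Pr\{S_N=m\}=\Pr\{S_N=m-1\}$ whenever $m=(dN+1)p$ is an integer.
\end{lemma}

\begin{proof}
Each $x^{aj}(q+px)^{d-bj}$ generates a law of mean $dp$, and $\sum_jr_j=P(1)=1$. The power $P^N$ is a linear combination of the polynomials $x^{aj}(q+px)^{n}$ with $n=dN-bj\ge0$. For each of them $m-aj=(n+1)p$, so its coefficients of $x^{m-1}$ and $x^m$ are equal.
\end{proof}

\begin{proposition}[Medians]\label{prop:constmedian}
Suppose that $\mu$ is rational and that the threshold series for medians is a rational constant $c$. Then $w_j=w_{d-j}$ for all $j$, and $c=\frac12$.
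\end{proposition}

\begin{proof}
Write $c=a/b$ with $b>0$. Dividing \eqref{eq:odd} by $\kappa_2s=\Phi'(\theta(s))\theta'(s)$ and taking the $b$-th power, we find that
\[
 H(x)=\frac{x^{b-a}}{(x-1)^b\,\Psi(x)^b}
\]
is invariant. Write $L=R\circ U$ and $H=T\circ U$. The function $U$ is not injective near $1$, while $L$ has local degree $2$ there. So $U$ has local degree $2$ at $1$, and $R$ has local degree $1$ at $U(1)$. Since $H$ has a pole of order $2b$ at $1$, the function $T$ has a pole of order $b$ at $U(1)$.

Suppose that $U(x_1)=U(1)$ with $x_1\ne1$, and let $e$ be the local degree of $U$ at $x_1$. Then $H$ has a pole of order $be$ at $x_1$. On the other hand $L(x_1)=1$, so $x_1\ne0,\infty$, and $\Psi=xL'/(QL)$ vanishes to order $e-1$ at $x_1$. By its definition $H$ then has a pole of order $b(e-1)$, a contradiction.

Hence $\deg U=2$, and there is a M\"obius involution $\iota\ne\mathrm{id}$ with $U\circ\iota=U$. It fixes $1$ and permutes the poles $0,\infty$ of $L$, so $\iota(x)=1/x$. From $L(x)=L(1/x)$ we get $P(x)=x^{2\mu}P(1/x)$ for $x>0$, which is the asserted symmetry. Then $\kappa_3=0$, and $c=\frac12$ by \eqref{eq:beta0}.
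\end{proof}

\subsection{The sign rule}

\begin{proposition}\label{prop:ratsign}
If $\mu$ is rational, then \eqref{eq:signrule} holds for some $K$, for modes and for medians. If in addition there are infinitely many ties, the corresponding threshold series is a rational constant.
\end{proposition}

\begin{proof}
The displacement $t=m-N\mu$ lies in $Q^{-1}\Z$. So either $t=\beta_0$, or $|t-\beta_0|$ exceeds a fixed positive number.

If $\beta$ is not constant, let $K\ge1$ be least with $\beta_K\ne0$. Then $|f_K(N)-m|\ge|\beta_K|N^{-K}$ for all integers $m$ and all large $N$. Now \eqref{eq:expansion} gives \eqref{eq:signrule} with both sides non-zero, so there are only finitely many ties.

If $\beta$ is constant, take $K=0$. For $t\ne\beta_0$, \eqref{eq:expansion} again gives \eqref{eq:signrule} with both sides non-zero. The equality $t=\beta_0$ is possible only when $\beta_0$ is rational, and we must show that then $D(N,m)=0$. For modes this follows from Proposition~\ref{prop:constmode} and Lemma~\ref{lem:persist}. For medians, Proposition~\ref{prop:constmedian} shows that $S_N$ is symmetric about $dN/2=m-\frac12$, so $\Pr\{S_N\ge m\}=\frac12$.
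\end{proof}

\section{Irrational means}\label{sec:irrational}

\subsection{An integral identity}

Suppose that $\beta(y)$ has a positive radius of convergence. We turn the formal equation \eqref{eq:root} into an identity between analytic functions; it is a form of the Borel transform. Write
\[
 e^{-\beta(y)\theta}=\sum_{k\ge0}\pi_k(\theta)y^k,\qquad
 g(\theta)=A(\theta)e^{-\beta_0\theta},\qquad
 \mathcal H(\theta,z)=A(\theta)\sum_{k\ge1}\pi_k(\theta)\frac{z^{k-1}}{(k-1)!}.
\]
Cauchy's estimate gives $|\pi_k(\theta)|\le C^ke^{C|\theta|}$, and $\pi_k(0)=0$ for $k\ge1$. So the last sum is entire in $(\theta,z)$ and vanishes at $\theta=0$. For modes $\mathcal H$ is therefore entire. For medians it has at most simple poles, at $\theta\in2\pi i\Z\setminus\{0\}$.

\begin{lemma}\label{lem:identity}
Suppose that $\beta$ converges near $0$. For small $\zeta>0$ let $\theta_-<0<\theta_+$ be the real solutions of $\Phi(\theta)=\zeta$. Then
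\begin{equation}\label{eq:identity}
 \frac{g(\theta_+)}{\Phi'(\theta_+)}-\frac{g(\theta_-)}{\Phi'(\theta_-)}
 =\int_{\theta_-}^{\theta_+}\mathcal H\bigl(\theta,\Phi(\theta)-\zeta\bigr)\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=\kappa_2s^2/2$ with $s>0$, so that $\theta_\pm=\theta(\pm s)$. Define $g_{k,j}$ by
\[
 A(\theta(\sigma))\,\pi_k(\theta(\sigma))\,\theta'(\sigma)=\sum_jg_{k,j}\sigma^j ,
\]
so that $\alpha_j(\beta(y))=\sum_kg_{k,j}y^k$. Since $\Phi'(\theta(s))\theta'(s)=\kappa_2s$, the left side of \eqref{eq:identity} equals $\frac2{\kappa_2}\sum_{n\ge0}g_{0,2n}s^{2n-1}$.

On the right substitute $\theta=\theta(\sigma)$ and integrate term by term. Odd powers of $\sigma$ give zero. For $k\ge1$ and $n=j+k$, the beta integral gives
\[
 \int_{-s}^s\sigma^{2j}\,\frac{\bigl(\kappa_2(\sigma^2-s^2)/2\bigr)^{k-1}}{(k-1)!}\,d\sigma
 =-\frac2{\kappa_2}(-\kappa_2)^k\,\frac{(2j-1)!!}{(2n-1)!!}\,s^{2n-1}.
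\]
The left side minus the right side is therefore
\[
 \frac2{\kappa_2}\sum_{n\ge0}\frac{(-\kappa_2)^ns^{2n-1}}{(2n-1)!!}
 \sum_{j+k=n}(2j-1)!!\,(-\kappa_2)^{-j}g_{k,2j}.
\]
The inner sum is the coefficient of $y^n$ in $E(\beta(y),y)$, which is zero.
\end{proof}

\subsection{Divergence of the threshold series}

We use the Gelfond--Schneider theorem in the following form \cite{baker}: if $\lambda\ne0$, $e^\lambda$ is algebraic and $\mu$ is an algebraic irrational, then $e^{\mu\lambda}$ is transcendental.

\begin{proposition}[Divergence]\label{prop:diverge}
Suppose that the probabilities are algebraic and $\mu$ is irrational. Then the threshold series for medians has radius of convergence zero. So has the threshold series for modes, unless $X$ is binomial.
\end{proposition}

\begin{proof}
Assume that $\beta$ converges near $0$, so that \eqref{eq:identity} holds.

\emph{Continuation of the identity.} The function $\Phi$ is multivalued on $\Omega=\{\theta\in\C:P(e^\theta)\ne0\}$, and $\Phi'$ is single-valued. Call the zeros of $\Phi'$ \emph{critical}; they include $2\pi i\Z$. Let $\mathcal V$ be the countable set of values taken at critical points by all branches of $\Phi$. Fix a small $\zeta_0>0$ outside $\mathcal V$.

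The function $\Phi'$ has period $2\pi i$, has simple poles at the points omitted from $\Omega$, and tends to the non-zero limits $-\mu$ and $d-\mu$ as $\operatorname{Re}\theta\to-\infty$ and $+\infty$. Hence $\Omega$ is complete in the length metric $|\Phi'(\theta)|\,|d\theta|$, and a path of finite length in this metric has a limit in $\Omega$.

Let $\zeta$ run along a path of finite length from $\zeta_0$ to a point $\zeta^*$, avoiding $\mathcal V$ except at $\zeta^*$. We claim that both solutions $\theta_\pm$ of $\Phi(\theta)=\zeta$ continue along the whole path and have limits in $\Omega$ at its end. Indeed, the length of a lifted arc in the above metric equals the length of the arc of $\zeta$, so every lifted arc has a limit. Before the end of the path this limit is not critical, and the lift extends by the inverse function theorem.

Identity \eqref{eq:identity} persists along the path by analytic continuation. The integral is taken over the initial real segment, prolonged at its two ends by the paths of $\theta_\pm$, and $\Phi$ is continued along this contour. The prolongations meet no pole of $\mathcal H$ before the end, because those poles are critical.

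\emph{The case where $X$ is not binomial.} Here $P$ has $n\ge2$ distinct roots. The rational function $\Psi$ has degree $n$, is non-zero at $0$ and $\infty$, and has a simple zero at $1$. So it has a zero $x^*\in\C\setminus\{0,1\}$. Choose $\theta^*$ with $e^{\theta^*}=x^*$. Then $g(\theta^*)$ is finite and non-zero.

The points outside $\Omega$, and the points at which some branch of $\Phi$ has a value in $\mathcal V$, form a countable set. Move $\theta_+$ from its position at $\zeta_0$ to $\theta^*$ along a polygonal path which avoids this set except at its end. Then $\zeta=\Phi(\theta_+)$ runs along a path of the kind just considered. So $\theta_-$ tends to a limit $\theta^{**}\in\Omega$.

Suppose first that $\theta^{**}$ is not critical. Then $\mathcal H$ is holomorphic at both limiting endpoints, so the right side of \eqref{eq:identity} stays bounded. So does $g(\theta_-)/\Phi'(\theta_-)$. But $g(\theta_+)/\Phi'(\theta_+)\to\infty$, a contradiction.

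Thus $\theta^{**}$ is critical. The numbers $x^*$ and $x^{**}=e^{\theta^{**}}$ are zeros of $\Psi$, hence algebraic. Both $P(x^*)e^{-\mu\theta^*}$ and $P(x^{**})e^{-\mu\theta^{**}}$ equal $e^{\zeta^*}$. With $\lambda=\theta^*-\theta^{**}$ it follows that
\[
 e^\lambda=\frac{x^*}{x^{**}}\qquad\text{and}\qquad e^{\mu\lambda}=\frac{P(x^*)}{P(x^{**})}
\]
are both algebraic. The Gelfond--Schneider theorem gives $\theta^{**}=\theta^*$. In particular the right side of \eqref{eq:identity} again stays bounded.

The two branches of $\Phi$ arriving at $\theta^*$ take the same value there, so they coincide. Choose a local coordinate $u$ at $\theta^*$ with $\Phi-\zeta^*=u^e$, where $e\ge2$. Near the end of the path the coordinates of $\theta_\pm$ satisfy $u_-=\varpi u_+$ for a fixed $e$-th root of unity $\varpi$. As $g/\Phi'\sim Cu^{1-e}$ with $C\ne0$, the left side of \eqref{eq:identity} is
\[
 C\bigl(1-\varpi+o(1)\bigr)u_+^{1-e}.
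\]
Boundedness forces $\varpi=1$, so $\theta_+=\theta_-$ near the end. By uniqueness of continuation they agree along the whole path. This is false at $\zeta_0$.

\emph{The case of medians for a binomial $X$.} Now the critical set is $2\pi i\Z$, and $\mathcal V\subset i\R$. For a large $R>0$, move $\theta_-$ along the real axis to $-R$, then vertically to $-R+2\pi i$, and then horizontally to $2\pi i$. The value $\zeta=\Phi(\theta_-)$ has positive real part until it reaches $\zeta^*=-2\pi i\mu$, so the continuation applies.

Far to the left $\Phi(\theta)=\log w_0-\mu\theta+o(1)$, and far to the right $\Phi(\theta)=\log w_d+(d-\mu)\theta+o(1)$. At the end of the vertical leg we therefore have
\[
 \operatorname{Im}\theta_+=-\frac{2\pi\mu}{d-\mu}+o(1)\qquad(R\to\infty).
\]
Since $\mu$ is irrational, this is not in $2\pi\Z$ for large $R$. On the last leg $\zeta-\zeta^*$ is real and positive. The two solutions issuing from a critical point $2\pi ik$ with $\zeta-\zeta^*>0$ stay on the line $\operatorname{Im}\theta=2\pi k$ for all such $\zeta$. So $\theta_+$ is neither of them, and its limit is not critical.

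Both $1/g$ and $\Phi'$ have a simple zero at $2\pi i$. Hence the left side of \eqref{eq:identity} grows like $|\theta_--2\pi i|^{-2}$. The right side grows at most logarithmically in $|\theta_--2\pi i|^{-1}$. This contradiction completes the proof.
\end{proof}

\subsection{A divergent series keeps away from the integers}

\begin{lemma}\label{lem:runge}
Suppose that $\K$ is a number field and that $\beta$ has radius of convergence zero. Then there are $K$ and $c>0$ such that $|f_K(N)-m|\ge cN^{-K}$ for all large $N$ and all $m\in\Z$.
\end{lemma}

\begin{proof}
Let $\delta=[\K:\Q]$ and $k=2\delta$. For $F\in\Q[u,v]$ of total degree at most $k$, consider the formal series
\[
 F\bigl(1/y,\ \mu/y+\beta(y)\bigr)\in y^{-k}\K[[y]].
\]
The vanishing of its coefficients of $y^{-k},\dots,y^0$ amounts to $\delta(k+1)$ linear conditions over $\Q$. The number of coefficients of $F$ is $(k+1)(k+2)/2=(\delta+1)(k+1)$. So some non-zero $F\in\Z[u,v]$ satisfies all the conditions.

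The resulting series is not zero. Otherwise $\beta$ would be algebraic over $\C(y)$, and an algebraic formal power series converges near $0$. So the series equals $\gamma y^J+\cdots$ with $\gamma\ne0$ and $J\ge1$. Put $K=J+k$. Truncating $\beta$ after $y^K$ changes the series by $O(y^{J+2})$. Hence
\[
 F\bigl(N,f_K(N)\bigr)\sim\gamma N^{-J}.
\]
Let $m$ be an integer nearest to $f_K(N)$. Since $F(N,m)\in\Z$, it differs from $F(N,f_K(N))$ by at least $\frac12|\gamma|N^{-J}$ for large $N$. Between $m$ and $f_K(N)$ we have $\partial_vF(N,v)=O(N^{k-1})$. The mean value theorem gives the bound.
\end{proof}

\begin{corollary}\label{cor:irrsign}
If the probabilities are algebraic and $\mu$ is irrational, then \eqref{eq:signrule} holds for some $K$ with both sides non-zero, for modes and for medians.
\end{corollary}

\begin{proof}
For the modes of $X\sim\Bin(d,p)$ take $K=0$. Then $f_0(N)=(dN+1)p$ is irrational, and \eqref{eq:signrule} is the classical rule. In all other cases combine Proposition~\ref{prop:diverge}, Lemma~\ref{lem:runge} and \eqref{eq:expansion}.
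\end{proof}

\subsection{Arbitrary real probabilities}

\begin{proposition}\label{prop:ratmean}
If a normalised law has infinitely many ties of the mode, or of the median, then its mean is rational.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:signs} there are an infinite set $\mathcal N$ and integers $m_N=N\mu+O(1)$ with
\begin{equation}\label{eq:system}
 D(N,m_N)=0\qquad(N\in\mathcal N).
\end{equation}
Each of these is a polynomial equation in $w_0,\dots,w_d$ with rational coefficients. By Hilbert's basis theorem, finitely many of them imply the rest. Adjoin the conditions that the $w_j$ have sum $1$, are positive on the support of $X$, and vanish elsewhere. A finite system of polynomial equations and inequalities over $\Q$ that has a real solution has a real algebraic solution, by the Tarski--Seidenberg principle \cite{bcr}. So \eqref{eq:system} also holds for a variable $\widetilde X$ with algebraic probabilities and the same support as $X$.

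We claim that $\widetilde X$ has mean $\mu$. For medians this follows from the law of large numbers. For modes, choose $\xi>0$ so that the law proportional to $\widetilde w_j\xi^j$ has mean $\mu$. Consider the sum of $N$ independent variables with that law. By \eqref{eq:system}, its probability at $m_N$ is $\xi$ times its probability at $m_N-1$. By the local limit theorem the ratio of these probabilities tends to $1$. Hence $\xi=1$, which proves the claim.

If $\mu$ were irrational, Corollary~\ref{cor:irrsign} applied to $\widetilde X$ would contradict \eqref{eq:system}.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
Assume (a). By Propositions~\ref{prop:ratmean} and~\ref{prop:ratsign}, $\mu$ is rational and $\beta$ is a rational constant. By Proposition~\ref{prop:constmode}, $P$ has the form \eqref{eq:type} with $p=\beta_0$. Then $\mu=dp$ and $f_0(N)=(dN+1)p$. By the sign rule, a tie at a large $N$ requires $b\mid dN+1$. Hence $\gcd(b,d)=1$, and (b) holds.

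Assume (b). There are infinitely many $N$ with $b\mid dN+1$, and for them $D(N,(dN+1)p)=0$ by Lemma~\ref{lem:persist}. So (a) holds by Lemma~\ref{lem:signs}, and \eqref{eq:expansion} with $K=0$ shows that $\beta_0=p$. When $m\ne(dN+1)p$ we have $|f_0(N)-m|\ge1/b$. Hence \eqref{eq:signrule} holds with $K=0$. For large $N$ the modes are therefore the integers in $[(dN+1)p-1,(dN+1)p]$, as for $\Bin(dN,p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:medians}]
If there are infinitely many ties, Propositions~\ref{prop:ratmean}, \ref{prop:ratsign} and~\ref{prop:constmedian} show that the law is symmetric and $\beta=\frac12$. By the sign rule, $(dN+1)/2$ is an integer for some $N$, so $d$ is odd. Conversely, if the law is symmetric and $dN$ is odd, both $(dN-1)/2$ and $(dN+1)/2$ are medians.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
The sign rule holds by Proposition~\ref{prop:ratsign} if $\mu$ is rational, and by Corollary~\ref{cor:irrsign} otherwise. Apply Lemma~\ref{lem:signs}.
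\end{proof}

\section{The role of the hypotheses}\label{sec:sharp}

Unlike the two classification theorems, the floor formula does not extend to all real probabilities.

\begin{proposition}[No truncation suffices for a generic law]\label{prop:baire}
Let $d\ge2$. In the open simplex of laws with support $\{0,\dots,d\}$ there is a dense $G_\delta$ set on which, for every $K$, the integer $\lfloor f_K(N)\rfloor$ fails to be a mode for infinitely many $N$.
\end{proposition}

\begin{proof}
The $\beta_j$ are rational functions of the law, regular on the open simplex. By Proposition~\ref{prop:diverge}, infinitely many of them are not identically zero. Fix $K$ and $N_0$, and let $j>K$ be least with $\beta_j\not\equiv0$. Every non-empty open set contains a closed ball on which $\beta_j\ne0$, and $\mu$ is not constant on that ball. By continuity, for every large $N$ the ball contains a law for which
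\[
 m=f_K(N)+\tfrac12\beta_jN^{-j}=f_j(N)-\tfrac12\beta_jN^{-j}
\]
is an integer. By \eqref{eq:expansion}, $D(N,m)$ has the sign of $\beta_j$.

If $\beta_j>0$, then $m-1<f_K(N)<m$, and $m$ is more probable than $m-1$. If $\beta_j<0$, then $m<f_K(N)<m+1$, and $m-1$ is more probable than $m$. These strict inequalities persist for nearby laws. So the laws for which $\lfloor f_K(N)\rfloor$ is not a mode for some $N\ge N_0$ contain a dense open set. Intersect these sets over $K$ and $N_0$, and apply Baire's theorem.
\end{proof}

\begin{remark}[One extra coin]\label{rem:singmaster}
Proposition~\ref{prop:ratmean} fails if a single summand may have a different law. Let $\varphi$ be the golden ratio, and consider the sum of $N+1$ independent coins with generating polynomial proportional to $(1+x/\varphi^2)(1+x/\varphi)^N$. The repeated coin has the irrational mean $\varphi^{-2}$. With $x=\varphi z$ we have $(1-x)(1+x/\varphi^2)=1-z-z^2$. So the probabilities at $m-1$ and $m$ are equal exactly when
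\[
 \binom Nm=\binom{N+1}{m-1}.
\]
This equation has infinitely many solutions with $1\le m\le N$, given by Fibonacci numbers \cite{singmaster}; one is $\binom{14}6=\binom{15}5$. The law is log-concave, so each solution is a tie of the mode.
\end{remark}

For the multinomial law a tie requires a rational ratio of two probabilities \cite{elezovic-mult}. Together with Proposition~\ref{prop:ratmean}, this might suggest that recurrent ties always force a rational relation for the mean. That is false already for two balls and three bins.

\begin{proposition}[Recurrent ties in two dimensions]\label{prop:plane}
Let $\tau\in(0,1)$ be an irrational number with unbounded partial quotients. At each step throw two balls independently into three bins, one with probabilities $(1-\tau,\tau,0)$ and one with probabilities $(1-\tau,\tau,\tau)/(1+\tau)$. Then the vector of counts after $N$ steps has more than one mode for infinitely many $N$.
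\end{proposition}

The mean counts per step satisfy $\mu_3=\tau/(1+\tau)$ and $\mu_2=\tau+\mu_3$. For almost every $\tau$ the hypothesis holds and $1,\mu_2,\mu_3$ are linearly independent over $\Q$.

\begin{proof}
On the set $m_1+m_2+m_3=2N$, $m_i\ge0$, $m_3\le N$, the probability is proportional to
\[
 \frac{(1-\tau)^{m_1}}{m_1!}\cdot\frac{\tau^{m_2}}{m_2!}\cdot\frac{\tau^{m_3}(2N-m_3)!}{m_3!\,(N-m_3)!}.
\]
Raising $m_i$ from $k-1$ to $k$ multiplies the $i$-th factor by $\rho_i(k)$, where
\[
 \rho_1(k)=\frac{1-\tau}k,\qquad\rho_2(k)=\frac\tau k,\qquad\rho_3(k)=\frac{\tau(N-k+1)}{k(2N-k+1)} .
\]
These quotients decrease in $k$. So the multiplier criterion used in \cite{elezovic-mult} applies: $m$ is a mode if $\rho_i(m_i)\ge\lambda\ge\rho_i(m_i+1)$ for all $i$ and some $\lambda>0$. Indeed the $i$-th factor times $\lambda^{-m_i}$ is then maximal for each $i$.

Take positive integers $u,v,u',v'$ with $u'v-uv'=1$ and $u'<v'$. Put
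\[
 N=v'(u+v),\qquad k=u'v,\qquad l=u'(u+2v),\qquad h=(v'-u')(u+2v).
\]
Then $N-k+1=vv'$ and $2N-k+1=v'(u+2v)=h+l$, so $\rho_3(k)=\tau/l=\rho_2(l)$. With $\lambda=\tau/l$, both $(h,l,k-1)$ and $(h,l-1,k)$ are modes provided that $\rho_1(h)\ge\lambda\ge\rho_1(h+1)$. This condition reads $l/(h+l+1)\le\tau\le l/(h+l)$, that is,
\[
 0\le\frac{u'}{v'}-\tau\le\frac{u'}{vv'(u'+2v')} .
\]
It holds whenever $0\le u'/v'-\tau\le\tau/(3vv')$.

Let $u_n/v_n$ be the convergents of $\tau=[0;\gamma_1,\gamma_2,\dots]$. For a large odd $n$ take $u/v=u_{n-1}/v_{n-1}$ and $u'/v'=u_n/v_n$. Then
\[
 0<\frac{u'}{v'}-\tau<\frac1{v_nv_{n+1}}\le\frac1{\gamma_n\gamma_{n+1}vv'} .
\]
Since the partial quotients are unbounded, $\gamma_n\gamma_{n+1}\ge3/\tau$ for infinitely many odd $n$. The corresponding values of $N$ tend to infinity.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For integer walks with bounded steps, the complete local expansion decides an exact question. Ties of the mode recur only for the signed binomial mixtures of Theorem~\ref{thm:modes}, and ties of the median recur only by symmetry. For algebraic probabilities or a rational mean, finitely many coefficients locate the modes and medians for all large $N$.

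We have not bounded the last tie of a law outside these families, and we do not know whether the number of its ties is bounded in terms of $d$ alone. Nor do we know whether $K$ in Theorem~\ref{thm:floor} can be bounded in terms of $d$. In dimension two and higher the classification remains open. Proposition~\ref{prop:plane} shows that it must include ties governed by continued fractions, in addition to those coming from symmetry and from the multinomial law.

\end{document}
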